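# Universally Optimal Private Hierarchical Clustering in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hierarchical clustering under Dasgupta's objective when the graph is public and its edge weights are private. Earlier work determines the cost of privacy on worst-case graph families and gives a multiplicative guarantee when all weights are at least one. We give one polynomial-time $(\varepsilon,\delta)$-differentially private algorithm that competes with every private algorithm on every graph. Suppose some private algorithm, tailored to a connected $n$-vertex graph $G$ and allowed unlimited time, has approximation ratio $\alpha$ and additive error $\beta$ on $G$. Then ours has ratio $O(\alpha\log^4 n)$ and additive error $\tilde O(\alpha(\beta+n/\varepsilon))$ on $G$. The proof characterizes this trade-off by a graph parameter that makes no reference to privacy. As a consequence, at polylogarithmic ratios the optimal additive error is $\tilde\Theta(n^2/\varepsilon)$ on *every* graph of polylogarithmic diameter and on the planar grid. The same tools show that the error of private minimum $s$–$t$ cut on a given graph is governed by its largest rooted $K_{2,k}$ minor.

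## 1 Introduction

A hierarchical clustering (HC) arranges the vertices of a similarity graph as the leaves of a binary tree. Dasgupta's objective [Das16] charges each edge its weight times the size of the smallest cluster containing it. Similarities often come from transactions, traffic or messages, so one would like to compute the tree under differential privacy (DP).

Imola et al. [IEM+23] showed that under edge-level DP the optimal additive error is $\tilde\Theta(n^2/\varepsilon)$. Throughout, tildes hide powers of $\log(n/\delta)$. For constant $\varepsilon$, Eliáš et al. [EKK+26] recently attained this error in polynomial time with ratio $O(\sqrt{\log n})$. On a sparse graph with small weights, however, an error of $n^2$ exceeds the cost of every tree.

Deng, Gao, Upadhyay, Wang and Zhou [DGU+25] therefore turned to *weight-level* DP [Sea16], in which the topology is public. They obtained ratio $O(\log^{1.5}n/\varepsilon)$ when every weight is at least one. Without that assumption, they showed that error $\Omega(n^2/\varepsilon)$ persists on the complete graph. They also asked how multiplicative and additive error trade off. Imola, Pagh and Retschmeier [IPR26] later proved purely additive lower bounds in terms of expansion and maximum degree, which reach $\Omega(n^2/\varepsilon)$ on bounded-degree expanders.

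The purpose of a public topology is that the algorithm can exploit it. The results above do not say how much a given topology helps, or how to exploit it efficiently.

**Our Results.** We answer both questions for arbitrary nonnegative weights. Call $(\alpha,\beta)$ *attainable* on $G$ if some private algorithm has expected cost at most $\alpha\cdot\mathsf{OPT}+\beta$ for all weights on $G$.

> **Result 1** (informal statement of Theorem 3). There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm whose expected cost, for every connected graph $G$ and every $(\alpha,\beta)$ attainable on $G$, is at most
> $$O(\alpha\log^4 n)\cdot\mathsf{OPT}+\tilde O\big(\alpha(\beta+n/\varepsilon)\big).$$

The algorithm is not told $\alpha$ or $\beta$. Guarantees of this kind are called *universal optimality*. Hladík and Tětek [HT25] introduced them to weight-level DP for minimum spanning trees. To our knowledge none was known for HC, even in exponential time.

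Behind Result 1 is a parameter $\Lambda_\rho(G)$. Divide the vertices into groups with arbitrary internal weights, and let each group place one unit of weight on the edges leaving it. The parameter is the largest amount by which the new optimum can exceed $\rho$ times the old one. Theorem 1 gives an algorithm with additive error $\tilde O(\Lambda_\rho(G)/\varepsilon)$, and Theorem 2 gives the corresponding lower bound. Evaluating the parameter shows that hard topologies are common.

> **Result 2** (informal statement of Theorem 4). At any polylogarithmic ratio, every graph of diameter $D\le n/\mathrm{polylog}\,n$ requires additive error $\tilde\Omega(n^2/(\varepsilon D))$. The dependence on $D$ is optimal. The square grid requires $\tilde\Omega(n^2/\varepsilon)$.

Hardness thus needs neither density nor expansion. Up to logarithms, a complete binary tree is as hard as the complete graph. Our tools also apply to a second cut problem.

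> **Result 3** (informal statement of Theorem 5). Let $\kappa$ be the largest $k$ for which $G$ has a $K_{2,k}$ minor rooted at $s$ and $t$. For $\varepsilon=1$, a minimum $s$–$t$ cut can be approximated privately in polynomial time with ratio $1+o(1)$ and additive error $\tilde O(\kappa+1)$. Error $\Omega(\kappa)$ is necessary at every ratio.

### 1.1 Our Techniques

**Raising few edges.** The algorithm of [DGU+25] raises the weight of every edge so that noise becomes a relative error. We raise at most $n-1$ edges, chosen according to the data. We privately find highly connected groups with few edges between them, in the spirit of the strength decomposition of [BK96]. We then raise one spanning tree of the groups. Adding edges to enlarge the minimum cut before optimizing privately goes back to [GLM+10].

**A private thin tree.** Next we find a public tree $F$ of depth $O(\log n)$ that crosses each cut a number of times bounded by a small multiple of the cut's weight. We build it by repeatedly matching terminals that can exchange flow, a scheme related to [KRV09, LP20]. Candidate matchings come from a log-determinant regularized program released through Gaussian samples, a device of [EKKL20]. A strongly convex flow program then certifies which pairs can be routed.

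The tree serves two purposes. Noise on its edges alone makes a minimum cut private. It also bounds the number of light cuts, so a small sample of vertex pairs suffices to find balanced ones, as in [FM06].

**The lower bound.** Each group picks at most one outgoing edge, with probability about $1/\alpha$. A private algorithm cannot tell which edges were picked, so it pays for their expectation. The optimum is much smaller. The picked edges form components in which all pieces but one made a pick, and few pieces make a pick, so the components are small.

## 2 Preliminaries

Throughout, $G=(V,E)$ is connected, $n=|V|$ is sufficiently large, $0<\varepsilon\le1$, and weights are nonnegative. For a partition or cut $P$, let $w(P)$ be the total weight of the pairs it separates. "With high probability" (w.h.p.) means with probability at least $1-n^{-10}$. Running times assume real arithmetic and exact sampling from standard distributions.

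**Definition 1** (Dasgupta's cost). Let $\mathcal T$ be a binary tree with leaf set $V$. For a pair $e$, let $\ell_{\mathcal T}(e)\in[2,n]$ be the size of the smallest cluster containing $e$. Then $\mathsf{cost}_w(\mathcal T)=\sum_e w_e\ell_{\mathcal T}(e)$ and $\mathsf{OPT}(w)=\min_{\mathcal T}\mathsf{cost}_w(\mathcal T)$.

The function $\mathsf{OPT}$ is monotone, concave and homogeneous. Every tree costs between $2w(E)$ and $n\,w(E)$.

**Definition 2** (privacy and attainability). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(w)\in O]\le e^\varepsilon\Pr[\mathcal A(w')\in O]+\delta$ for every set $O$ whenever $\|w-w'\|_1\le1$. For $\alpha\ge1$, the pair $(\alpha,\beta)$ is *attainable* on $G$ if some $(\varepsilon,\frac{\varepsilon}{250n})$-DP algorithm satisfies $\mathbb E\,\mathsf{cost}_w(\mathcal A(w))\le\alpha\,\mathsf{OPT}(w)+\beta$ for all $w\in\mathbb R^E_{\ge0}$.

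We use the Laplace and Gaussian mechanisms, adaptive composition and group privacy [DR14]. Group privacy gives parameters $(j\varepsilon,\,je^{j\varepsilon}\delta)$ for inputs at distance at most an integer $j$.

**Definition 3** (loose pairs). Two weight vectors $(w,x)$ on $E$ form a *loose pair* if $V$ can be partitioned into *groups* so that:

- $w$ is supported on edges inside groups;
- $x=\sum_g x^g$, where $x^g\ge0$ is supported on edges leaving group $g$ and $\|x^g\|_1\le1$.

For $\rho\ge1$, let
$$\Lambda_\rho(G)=\sup_{(w,x)\text{ loose}}\big(\mathsf{OPT}(w+x)-\rho\,\mathsf{OPT}(w)\big).$$

Since $x(E)\le n$, we always have $0\le\Lambda_\rho(G)\le n^2$.

A *scale* is a power of two $t$ with $1\le t<n$. A *$t$-partition* is a partition whose classes have size at most $t$. Let $P_t(\mathcal T)$ be the partition into the maximal clusters of $\mathcal T$ of size at most $t$. The next lemma is the usual level-by-level view of the objective [CC17].

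**Lemma 2.1.** With sums ranging over scales:

(a) $\sum_t t\,w(P_t(\mathcal T))\le2\,\mathsf{cost}_w(\mathcal T)$ for every tree $\mathcal T$.

(b) Given a $t$-partition $P_t$ for each scale, one can build a tree of cost at most $2\sum_t t\,w(P_t)$ without reading $w$.

*Proof.* For (a), $P_t(\mathcal T)$ separates $e$ exactly when $t<\ell_{\mathcal T}(e)$, and these scales sum to at most $2\ell_{\mathcal T}(e)$. For (b), refine $\{V\}$ by the $P_t$ in decreasing order of $t$ and make the resulting tree binary. A pair first separated by $P_t$ lies in a cluster of size at most $2t$. ∎

**Proposition 2.2** ([CKR05]). Let $d$ be a pseudometric on at most $n$ points, let $T$ be a subset of the points, and let $\Delta>0$. Choose a uniform radius in $[\Delta/4,\Delta/2]$ and a uniform order of $T$. Assign each point to the first element of $T$ within that radius, and put all unassigned points in one extra class. Then any $u,v$ are separated with probability $O(\log n)\,d(u,v)/\Delta$.

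Classes that meet $T$ have diameter at most $\Delta$. The induced partition of $T$ depends only on distances within $T$.

## 3 Private Algorithm for Hierarchical Clustering

**Theorem 1.** For $\delta\in(0,1)$ there is a polynomial-time $(\varepsilon,\delta)$-DP algorithm whose output satisfies, for all $G$, $w$ and $\rho\ge1$,
$$\mathbb E\,\mathsf{cost}_w(\mathcal T)\le O(\rho\log^3n)\cdot\mathsf{OPT}(w)+\tilde O(\Lambda_\rho(G)/\varepsilon).$$

We first build a $(1,\delta_1)$-DP *base algorithm*, where $\delta_1=\min\{\delta/5,1/n\}$. It makes at most $Q=O(\log^4n)$ private calls. Each call is $(\varepsilon_0,\delta_0)$-DP with $\varepsilon_0=1/Q$ and $\delta_0=\delta_1/Q$. For a sufficiently large absolute constant $C$, put
$$b=\Big(\frac{\ln(n/\delta_0)}{\varepsilon_0}\Big)^{C},\qquad B=Cb\log^2n,\qquad \lambda(a)=Ca\log^3n,\qquad R=\lceil100\ln n\rceil,$$
$$a_2=BR,\qquad a_1=\lambda(a_2),\qquad\lambda_1=\lambda(a_1).$$
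All of $b,B,R,a_1,a_2,\lambda_1$ are $\tilde O(1)$.

Each subroutine reads weights $c$ on the pairs of a set $U$ of at most $n$ nodes. Given the earlier outputs, $c$ changes by at most $1$ in $\ell_1$ between neighboring inputs. All other arguments are public.

### 3.1 A Private Algorithm for Routable Matchings

Let $M$ be a nonempty multiset of pairs of distinct nodes, and let $T$ be the set of their endpoints. Let $\mathrm{sep}_c(M)$ be the least weight of a partition of $U$ that separates at least half of $M$. For $A\subset T$, let $\mathrm{cut}_c(A)$ be the least weight of a cut of $U$ separating $A$ from $T\setminus A$.

> **Split$(c,M)$**
> 1. Put $\eta=1/(100n)$. Consider pseudometrics $d:U^2\to[0,1]$ for which $\sum_{e\in M}d(e)\ge|M|/2$ and $Y_d=(1-d(u,v))_{u,v\in T}$ is positive semidefinite. Among them, minimize $\sum_ec_ed(e)-\sqrt b\,\ln\det(Y_d+\eta I)$ to within $1$.
> 2. Draw $k=\Theta(\log n)$ vectors $g\sim N(0,Y_d+\eta I)$, and let $m(u,v)$ be the average of $(g_u-g_v)^2/2$. Let $\tilde d$ be the shortest-path pseudometric on $T$ for the lengths $\max\{m/2-\eta,0\}$.
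> 3. Generate $k$ independent bipartitions of $T$. For each, apply Proposition 2.2 to $\tilde d$ with $\Delta=1/20$ and give every class a random side. Discard those that separate fewer than $|M|/12$ pairs.
> 4. Estimate $\mathrm{cut}_c$ of the survivors by the Laplace mechanism with total budget $\varepsilon_0/2$, and return the one with the smallest estimate. If none survives, return any nontrivial bipartition.

**Lemma 3.1.** Split is $(\varepsilon_0,\delta_0)$-DP. W.h.p. its output $A$ separates at least $|M|/12$ pairs and
$$\mathrm{cut}_c(A)=O(\log n)\cdot(\mathrm{sep}_c(M)+b|M|).$$

*Proof. Privacy.* Let $\Sigma,\Sigma'$ be the covariances in step 2 for neighbors $c,c'$, and let $e^{\theta_i}$ be the eigenvalues of $\Sigma^{-1}\Sigma'$. The feasible set is convex and independent of $c$, and the two objectives differ by at most $1$ on it. Both solutions are therefore within $3$ of optimal for $c$. Their midpoint is feasible, so
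$$\sum_i\ln\cosh\frac{\theta_i}2=\ln\det\frac{\Sigma+\Sigma'}2-\frac{\ln\det\Sigma+\ln\det\Sigma'}2\le\frac3{\sqrt b}.$$
Hence $\|\theta\|_2^2=O(b^{-1/2})$.

The privacy loss of the $k$ samples is $\frac12\sum_{j\le k}\sum_i\big(\theta_i+(e^{-\theta_i}-1)z_{ij}^2\big)$, with independent standard Gaussians $z_{ij}$. Its mean is $O(k\|\theta\|_2^2)$. By Bernstein's inequality, it exceeds its mean by $O(\sqrt k\|\theta\|_2\ln(1/\delta_0))$ at most, except with probability $\delta_0$. Our choice of $b$ makes the total at most $\varepsilon_0/2$. Step 4 uses the other half of the budget.

*Utility.* The $0/1$ pseudometric of a partition attaining $\mathrm{sep}_c(M)$ is feasible. The log-determinant always lies between $|T|\ln\eta$ and $|T|\ln(1+\eta)$. Thus $\sum_ec_ed(e)\le\mathrm{sep}_c(M)+b|M|$.

W.h.p. every $m(u,v)$ is within a factor $2$ of its mean $d(u,v)+\eta$. The triangle inequality then gives $d/4-1/100\le\tilde d\le d$ on $T$. At least a third of the pairs in $M$ have $d\ge1/4$, and hence $\tilde d>1/20$. Each candidate separates each such pair with probability $1/2$. So it survives step 3 with probability at least $1/3$.

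Let $d'$ be the shortest-path pseudometric on $U$ that uses $\tilde d$ inside $T$ and $d$ elsewhere. Then $d'\le d$, and $d'=\tilde d$ on $T$. Applying Proposition 2.2 to $d'$ extends each candidate to a cut of $U$ of expected weight $O(\log n)\sum_ec_ed(e)$. By Markov's inequality, with probability at least $1/4$ the candidate survives and its cut weighs at most $12$ times this expectation. W.h.p. this happens for some candidate, and the selection in step 4 loses at most $b$. ∎

Call a set of pairs *$a$-routable* if all of them can send $a$ units of flow simultaneously under capacities $c$. For a matching $M$ and $a\ge b$, define the following procedure.

> **Certify$(c,M,a)$**
> 1. Let $\mathcal R_c$ be the set of $r\in[0,1]^M$ for which the demands $20a\,r_e$ are simultaneously routable. Find the point $r\in\mathcal R_c$ minimizing $\|\mathbf 1-r\|_2^2$.
> 2. Release $r$ by the $(\varepsilon_0,\delta_0)$-DP Gaussian mechanism for sensitivity $a^{-1/2}$.
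> 3. Return the set $M'$ of pairs whose released value is at least $0.09$.

**Lemma 3.2.** Certify is $(\varepsilon_0,\delta_0)$-DP. W.h.p. $M'$ is $a$-routable, and if $|M'|<|M|/14$ then $\mathrm{sep}_c(M)=O(a|M|\log n)$.

*Proof.* Let $c''$ be the coordinatewise minimum of neighbors $c,c'$, and let $r''$ be its minimizer. Deleting at most one unit of path flow makes a flow for $r$ feasible for $c''$. This increases $\|\mathbf1-r\|_2^2$ by at most $2/(20a)$. Since $r$ is the projection of $\mathbf 1$ onto the convex set $\mathcal R_c\supseteq\mathcal R_{c''}$,
$$\|r-r''\|_2^2\le\|\mathbf1-r''\|_2^2-\|\mathbf1-r\|_2^2\le\frac1{10a}.$$
The same holds for $c'$, so the sensitivity is at most $a^{-1/2}$.

As $a\ge b$, w.h.p. every noise coordinate has magnitude at most $0.01$. Then $M'$ contains every pair with $r_e\ge0.1$ and only pairs with $r_e\ge0.08$. In particular it is $a$-routable.

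Suppose some point of $\mathcal R_c$ has coordinate sum at least $|M|/4$. Then $\|\mathbf1-r\|_2^2\le0.75|M|$, so $|M'|\ge(1-0.75/0.81)|M|\ge|M|/14$.

Otherwise, linear programming duality for multicommodity flow gives a pseudometric $d$ with
$$\sum_ec_ed(e)+20a\sum_{e\in M}\max\{1-d(e),0\}<5a|M|.$$
More than half of the pairs in $M$ have $d>1/2$. Proposition 2.2, with $T=U$ and $\Delta=1/2$, separates all of them at expected weight $O(a|M|\log n)$. ∎

> **Match$(c,T,a)$**
>
> Start with the partition $\{T\}$ and repeat at most $\lceil72\log_2n\rceil+1$ times:
> 1. Let $M$ be any maximal matching of $T$ whose pairs lie inside classes. Stop if it is empty.
> 2. If Certify$(c,M,a)$ returns at least $|M|/14$ pairs, output them.
> 3. Otherwise refine the partition by Split$(c,M)$.
>
> If nothing was output, return the empty matching.

**Lemma 3.3.** Let $a\ge b$ and $|T|\ge2$. Call $u\in T$ *heavy* if every cut separating $u$ from $T\setminus\{u\}$ weighs at least $\lambda(a)$. If at least $3/4$ of $T$ is heavy and all calls meet their guarantees, then Match returns an $a$-routable matching with at least $|T|/84$ pairs.

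*Proof.* By Lemmas 3.1 and 3.2, each refinement extends to a cut of $U$ of weight $O(a|T|\log^2n)$. The common refinement of these cuts weighs $O(a|T|\log^3n)$, which is less than $\lambda(a)|T|/8$. It therefore isolates fewer than $|T|/4$ heavy terminals. So at most half of $T$ ever lies in singleton classes, and $|M|\ge|T|/6$ in every round.

Each pair separated in step 3 has an endpoint whose class shrinks by at least half. Thus step 3 lowers $\sum_{u\in T}\log_2|\text{class of }u|$ by at least $|T|/72$. This sum starts at no more than $|T|\log_2n$, so some round outputs in step 2. ∎

### 3.2 Groups and a Thin Tree

> **Prepare$(G,w)$**
> 1. Start with every vertex as an active group. Repeat $R$ times, or until no group is active:
>    - Contract the active groups and delete the retired ones. Release all weighted degrees by the $\varepsilon_0$-DP Laplace mechanism.
>    - If at least a quarter of the active groups have released degree at most $2\lambda_1$, retire those groups.
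>    - Otherwise run Match on all active groups with $a=a_1$, and merge each matched pair.
> 2. Choose $F_0\subseteq E$ forming a spanning tree on the final groups. Put $c=w+a_1\mathbf 1_{F_0}$.
> 3. Set $T=V$. Repeat $R$ times, or until $|T|=1$: run Match$(c,T,a_2)$, make one vertex of each matched pair a child of the other, and remove the child from $T$.
> 4. Attach any remaining vertices of $T$ to one of them. Call the resulting tree $F$.

The groups, $F_0$ and $F$ are public, while $c$ is not. The tree $F$ spans $V$ and has depth at most $R+1$. It need not be a subgraph of $G$. Write $F(S)$ for the number of its edges crossing a cut $S$.

**Lemma 3.4.** If all calls meet their guarantees, then:

(a) $c=w_{\rm in}+4\lambda_1x$ for a loose pair $(w_{\rm in},x)$ with $w_{\rm in}\le w$;

(b) $B\cdot F(S)\le c(S)$ for every cut $S$.

*Proof.* The degrees have $\ell_1$-sensitivity $2$, so w.h.p. they are released to within $\lambda_1$. Whenever step 1 calls Match, at least $3/4$ of the nodes are therefore heavy. Each round removes at least a $1/84$ fraction of the active groups, so all groups retire within $R$ rounds.

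Let $w_{\rm in}$ be $w$ restricted to edges inside groups. Charge every other edge to the incident group that retired first, breaking ties arbitrarily. Each group is charged at most $3\lambda_1$. Root $F_0$, and charge the added weight $a_1\le\lambda_1$ on each of its edges to the child group. This proves (a).

We claim that a cut with $w(S)<a_1$ never splits a group. By induction over the rounds, it induces a cut of weight less than $a_1$ in the contracted graph. Such a cut cannot separate an $a_1$-routable pair, which proves the claim. A nontrivial cut that splits no group is crossed by $F_0$. Hence every nontrivial cut has $c(S)\ge a_1=\lambda(a_2)$.

In step 3 every terminal is thus heavy, and $T$ shrinks to one vertex. So $F$ is a union of at most $R$ matchings that are $a_2$-routable in $c$. Each crosses $S$ at most $c(S)/a_2$ times, which gives (b). ∎

### 3.3 Private Partitioning with a Thin Tree

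The next subroutine extends a bipartition of terminals to all of $V$. Its privacy proof is a noise-shifting argument of the kind used in [NRW19, DMN23, CDFZ24].

> **Cut$(c,A,T)$**
>
> Draw independent $Z_f\sim\mathsf{Lap}((2R+2)/\varepsilon_0)$ for $f\in F$. If some $|Z_f|>b$, return $A$. Otherwise add $b+Z_f$ to the weight of each $f\in F$, and return a minimum cut between $A$ and $T\setminus A$.

**Lemma 3.5.** Cut is $(\varepsilon_0,\delta_0)$-DP. Given Lemma 3.4(b), w.h.p. its output weighs at most $(1+2b/B)\,\mathrm{cut}_c(A)$.

*Proof.* First omit the test on $Z$. Distinct feasible cuts cross distinct sets of tree edges, so the minimizer is almost surely unique.

Fix an output $S$ and a neighbor $c'$, and shift $Z$ as follows. For each pair $e$ and each edge $f$ on the tree path between its ends, subtract $|c_e-c'_e|$ from $Z_f$ if $S$ cuts $f$, and add it otherwise. The shift has $\ell_1$-norm at most $2R+2$.

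If a competing cut disagrees with $S$ about whether $e$ is cut, then by parity it also disagrees about an edge on this path. So if $S$ is optimal for $c$ and $Z$, it is optimal for $c'$ and the shifted $Z$. The Laplace density now gives $\varepsilon_0$-DP. The test fires with probability at most $\delta_0/4$, so restoring it gives $(\varepsilon_0,\delta_0)$-DP.

When the test does not fire, the weight of each cut $S$ rises by an amount between $0$ and $2bF(S)\le(2b/B)\,c(S)$. ∎

> **Partition$(c,t)$**, for a scale $t\ge4$
> 1. For each power of two $N\le2000n$, start from $\{V\}$. Call a class *large* if it has more than $t$ vertices. Repeat $\Theta(\log^2n)$ times, or until no class is large:
>    - Form $M$ from $N$ independent pairs $(u,v)$, with $u$ uniform over the vertices of large classes and $v$ uniform over the other vertices of its class.
>    - Run Split$(c,M)$, extend its output by Cut, and refine the partition by the resulting cut.
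> 2. Among the $t$-partitions obtained, return the lightest according to the Laplace mechanism with total budget $\varepsilon_0$. If there is none, return singletons.

**Lemma 3.6.** Let $W$ be the least $c$-weight of a $(t/4)$-partition. Given Lemma 3.4(b), Partition returns a $t$-partition of weight $O(W\log^3n)$ with probability at least $1-n^{-9}$.

*Proof.* Consider the run in which $N$ is the smallest power of two that is at least $\min\{W/b,1000n\}$. Lemma 3.4(b) gives $W\ge B$, so $N\ge\log^2n$ and $bN\le2W$.

Fix a round. The optimal $(t/4)$-partition separates each sampled pair with probability at least $3/4$, so w.h.p. $\mathrm{sep}_c(M)\le W$. By Lemmas 3.1 and 3.5, the round's cut $S$ has $c(S)=O(W\log n)$ and separates at least $N/12$ sampled pairs.

We claim that at most $e^{N/1000}$ cuts are this light. If $N\ge1000n$, the total number of cuts already satisfies the bound. Otherwise $W\le bN$, so each such cut has
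$$F(S)=O(bN\log n/B)\le \frac{N}{1000\ln n}.$$
A cut is determined by the tree edges it crosses, which proves the claim.

A fixed cut that separates a random pair with probability below $1/24$ separates $N/12$ sampled pairs with probability at most $e^{-N/72}$. By a union bound, w.h.p. $S$ separates a random pair with probability at least $1/24$. Both ends of a random pair are uniform over the vertices of large classes. So at least a $1/48$ fraction of those vertices lie on the smaller side of their class.

Consider the integer potential $\sum_v\max\{\lceil\log_2(|\text{class of }v|/t)\rceil,0\}$. It shrinks by a factor $1-\Omega(1/\log n)$ per round, so it vanishes within $O(\log^2n)$ rounds. The resulting partition weighs $O(W\log^3n)$. W.h.p. the selection in step 2 loses at most $b\le W$. ∎

### 3.4 The Complete Algorithm

The base algorithm runs Prepare, and then Partition at each scale $t\ge4$. It uses singletons at scales $1$ and $2$ and applies Lemma 2.1(b). All loops have fixed caps, so there are $O(\log^4n)$ private calls and the base algorithm is $(1,\delta_1)$-DP. Every optimization step is a convex program or a minimum cut of polynomial size.

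With probability at least $1-1/n$, all the guarantees above hold. Lemmas 2.1 and 3.6 then give $\mathsf{cost}_w(\mathcal T)\le\mathsf{cost}_c(\mathcal T)=O(\log^3n)\,\mathsf{OPT}(c)$. By Lemma 3.4(a) and homogeneity,
$$\mathsf{OPT}(c)\le\rho\,\mathsf{OPT}(w)+4\lambda_1\Lambda_\rho(G).$$
On failure the cost is at most $n\,\mathsf{OPT}(w)$. So the base algorithm satisfies
$$\mathbb E\,\mathsf{cost}_w(\mathcal T)\le O(\log^3n)\big(\rho\,\mathsf{OPT}(w)+\lambda_1\Lambda_\rho(G)\big).\tag{1}$$

To reach general $\varepsilon$ we use two standard principles: sampling amplifies privacy [KLN+11], and privacy implies generalization [DFH+15].

> **UniversalHC$(G,w)$**
>
> Put $q=\varepsilon/4$. Draw independent $\hat w_e\sim\mathrm{Poisson}(qw_e)$ and run the base algorithm on $\hat w$.

*Proof of Theorem 1. Privacy.* Fix a set of outputs, and let $p(w)$ be its probability. Suppose $w\le w'$ are neighbors. The sample for $w'$ is the sample for $w$ plus $J$ independent extra units, where $J$ is Poisson with mean at most $q$. Group privacy gives
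$$p(w')\le\mathbb E[e^J]\,p(w)+\delta_1\mathbb E[Je^J]\le e^{2q}p(w)+2\delta_1,$$
$$p(w')\ge\mathbb E[e^{-J}]\,p(w)-\delta_1\mathbb E[J]\ge e^{-q}p(w)-\delta_1.$$
Comparing arbitrary neighbors through their coordinatewise minimum gives $(3q,5\delta_1)$-DP.

*Utility.* Let $h_e(\hat w)$ be the expectation of $\ell_{\mathcal T}(e)$ under the base algorithm. Its privacy, together with $\delta_1n\le1$ and $h_e\ge2$, gives $h_e(\hat w)\le4h_e(\hat w+\mathbf1_e)$. Hence
$$qw_e\,\mathbb E\,h_e(\hat w)\le4qw_e\,\mathbb E\,h_e(\hat w+\mathbf1_e)=4\,\mathbb E[\hat w_eh_e(\hat w)],$$
where the equality is the size-bias identity for the Poisson distribution. Summing over $e$ gives $q\,\mathbb E\,\mathsf{cost}_w(\mathcal T)\le4\,\mathbb E\,\mathsf{cost}_{\hat w}(\mathcal T)$. Now apply (1) to $\hat w$, and use $\mathbb E\,\mathsf{OPT}(\hat w)\le q\,\mathsf{OPT}(w)$, which follows from concavity. ∎

**Remark.** If every weight is at least one, then $c\le\hat w+a_1w$, so $\mathbb E\,\mathsf{OPT}(c)\le(q+a_1)\mathsf{OPT}(w)$. The same algorithm then has ratio $\tilde O(1/\varepsilon)$ with no additive error. This recovers the utility bound of [DGU+25] up to logarithms.

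## 4 A Lower Bound for Hierarchical Clustering on Every Graph

**Theorem 2.** There is an absolute constant $C_0$ such that, if $(\alpha,\beta)$ is attainable on $G$ and $\rho=C_0\alpha\log n$, then
$$\Lambda_\rho(G)\le C_0\,\alpha\,(\varepsilon\beta+n\log n).$$

Since $\Lambda_\rho(G)\le n^2$, we may assume $\alpha\le n$. Fix a loose pair $(w,x)$ and a power of two $K\in[4000\alpha,8000\alpha]$.

> **The hard distribution.** Independently, each group $g$ picks at most one edge, choosing $e$ with probability $x^g_e/K$. Let $\sigma_e$ be the number of groups that pick $e$. The input is $r(w+\sigma)$, where $r=\lceil1/\varepsilon\rceil$.

Write $y=\mathbb E[w+\sigma]=w+x/K$. We first show that a private algorithm pays for $y$.

**Lemma 4.1.** On this distribution, every $(\varepsilon,\frac\varepsilon{250n})$-DP algorithm has $\mathbb E\,\mathsf{cost}_{w+\sigma}(\mathcal T)\ge\mathsf{OPT}(y)/56$.

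*Proof.* Changing one group's pick moves the input by at most $2r$. Across such a change, group privacy holds with parameters $(4,1/n)$. The picks are independent and $2\le\ell_{\mathcal T}\le n$, so
$$\mathbb E\,\ell_{\mathcal T}(e)\le \exp(4)\,\mathbb E[\ell_{\mathcal T}(e)\mid g\text{ picks }e]+1\le56\,\mathbb E[\ell_{\mathcal T}(e)\mid g\text{ picks }e].$$
Multiply by $x^g_e/K$, sum over $g$ and $e$, and add the contribution of $w$. This gives $56\,\mathbb E\,\mathsf{cost}_{w+\sigma}(\mathcal T)\ge\mathbb E\,\mathsf{cost}_y(\mathcal T)\ge\mathsf{OPT}(y)$. ∎

The optimum, on the other hand, gains a factor of order $K$.

**Lemma 4.2.** $\displaystyle\mathbb E\,\mathsf{OPT}(w+\sigma)\le\frac{32}K\,\mathsf{OPT}(y)+O(\log n)\Big(\mathsf{OPT}(w)+\frac nK\Big).$

*Proof.* Let $\mathcal T_w$ and $\mathcal T_y$ be optimal trees for $w$ and $y$. Let $L=\Theta(\log n)$ be a sufficiently large power of two. We construct a partition $Q_t$ for each scale, using singletons for $t<L$.

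For $t\ge L$, take the common refinement of the groups, $P_{t/L}(\mathcal T_w)$ and $P_{Kt/8}(\mathcal T_y)$. Call its classes *atoms*. Each atom has at most $t/L$ vertices. Join two atoms if a picked edge connects them and they lie in the same class of $P_{Kt/8}(\mathcal T_y)$. Let $Q_t$ consist of the resulting components.

The *tail* of a pick is the atom containing the edge's endpoint in the picking group. An atom lies within one group, so it is the tail of at most one pick. A component with $j$ atoms contains at least $j-1$ picks. Therefore all but at most one of its atoms are tails.

Fix a class $H$ of $P_{Kt/8}(\mathcal T_y)$. The total size of the tails in $H$ is a sum of independent contributions from the groups. The contribution of $g$ is at most $t/L$ and has mean at most $|g\cap H|/K$. The total thus has mean at most $t/8$. By the Chernoff bound, it exceeds $t/2$ with probability at most $(e/4)^{L/2}\le n^{-10}$.

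So with probability at least $1-n^{-8}$, every class of every $Q_t$ with $t\ge L$ has size at most $t/2+t/L\le t$.

Since $w$ is supported inside groups, for $t\ge L$ we always have
$$(w+\sigma)(Q_t)\le w\big(P_{t/L}(\mathcal T_w)\big)+(w+\sigma)\big(P_{Kt/8}(\mathcal T_y)\big).$$
Take expectations and apply Lemma 2.1(a) to both trees:
$$\mathbb E\sum_t2t\,(w+\sigma)(Q_t)\le2L\Big(w(E)+\frac nK\Big)+4L\,\mathsf{OPT}(w)+\frac{32}K\,\mathsf{OPT}(y).$$
When every $Q_t$ is a $t$-partition, the sum on the left bounds $\mathsf{OPT}(w+\sigma)$ by Lemma 2.1(b). The remaining event contributes at most $n^{-8}\cdot n(w(E)+n)=O(\mathsf{OPT}(w)+n/K)$. ∎

*Proof of Theorem 2.* Apply the guarantee $(\alpha,\beta)$ to the hard distribution and divide by $r$. Lemma 4.1 gives
$$\mathsf{OPT}(y)/56\le\alpha\,\mathbb E\,\mathsf{OPT}(w+\sigma)+\varepsilon\beta.$$
Since $32\alpha/K<1/112$, Lemma 4.2 yields $\mathsf{OPT}(y)\le O(\alpha\log n)\,\mathsf{OPT}(w)+O(n\log n+\varepsilon\beta)$. Multiplying by $K$,
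$$\mathsf{OPT}(Kw+x)\le O(\alpha\log n)\,\mathsf{OPT}(Kw)+O(\alpha)(n\log n+\varepsilon\beta).$$
As $(w,x)$ ranges over all loose pairs, so does $(Kw,x)$. ∎

**Theorem 3** (formalization of Result 1). For every connected $G$, every $(\alpha,\beta)$ attainable on $G$ and every $w$, the output of UniversalHC satisfies
$$\mathbb E\,\mathsf{cost}_w(\mathcal T)\le O(\alpha\log^4n)\cdot\mathsf{OPT}(w)+\tilde O\big(\alpha(\beta+n/\varepsilon)\big).$$

*Proof.* Take $\rho=C_0\alpha\log n$ in Theorem 1 and apply Theorem 2. ∎

## 5 Bounds for Explicit Topologies

**Theorem 4** (formalization of Result 2). There is an absolute constant $C_1$ for which the following hold.

(a) Suppose $G$ has a rooted spanning tree in which at most $h$ vertices have a subtree of size greater than $s$, where $1\le h,s\le n/(C_1\alpha\log^2n)$. Then every attainable $(\alpha,\beta)$ has $\beta=\Omega(n^2/(\alpha s\varepsilon))$.

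(b) Suppose $G$ is obtained from a graph on at most $k$ vertices by replacing at most $k$ edges with paths. Then $\Lambda_4(G)=O(nk+n\log n)$. Hence UniversalHC has ratio $O(\log^3n)$ and additive error $\tilde O(nk/\varepsilon)$ on $G$.

*Proof.* (a) The vertices whose subtree has size greater than $s$ form a connected *hub*. Take as groups the hub and the subtrees hanging from it. Give each tree edge weight $m/s$, where $m$ is the number of vertices below it, and give other edges weight zero. Let $x$ be the weights between groups and $w$ the rest. Each hanging subtree is attached by an edge of weight at most $1$, so $(w,x)$ is loose.

For any HC tree, $\ell_{\mathcal T}$ satisfies the triangle inequality and sums to $(n^3-n)/3$ over all pairs [Das16]. An edge with $m$ vertices below it lies on at most $mn$ paths of the spanning tree. Thus
$$\mathsf{OPT}(w+x)\ge\frac{n^3-n}{3ns}\ge \frac{n^2}{4s}.$$

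To bound $\mathsf{OPT}(w)$, first separate the groups at no cost. Then repeatedly split off a centroid of each piece and separate the remaining components, for $O(\log n)$ levels. Weighted degrees are at most $2n/s$ in the hub and at most $2$ elsewhere. So $\mathsf{OPT}(w)=O((nh/s+n)\log n)$.

For $\rho=C_0\alpha\log n$ and large $C_1$, we get $\Lambda_\rho(G)\ge n^2/(8s)$ and $C_0\alpha n\log n\le n^2/(16s)$. Theorem 2 gives the claim.

(b) Let $(w,x)$ be loose, and let $\mathcal T_w$ be optimal for $w$. At scale $t$, split the classes of $P_t(\mathcal T_w)$ into connected components. Then merge adjacent classes as long as the union has at most $t$ vertices. The result $Q_t$ has $w(Q_t)\le w(P_t(\mathcal T_w))$.

Edges between original vertices carry total $x$-weight at most $k$, and every other edge carries at most $2$. On each inserted path, every cut edge except the first and the last joins two classes that are subpaths. One of the two has more than $t/2$ vertices, so there are at most $4n/t$ such edges overall. Thus $x(Q_t)=O(k+n/t)$, and Lemma 2.1 gives $\mathsf{OPT}(w+x)\le4\,\mathsf{OPT}(w)+O(nk+n\log n)$. ∎

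**Diameter.** Each level of a breadth-first tree has at most $n/s$ vertices whose subtree has size greater than $s$. So in a graph of diameter $D$ we may take $h\le2Dn/s$. Choosing $s=\Theta(D\alpha\log^2n)$ in part (a) gives
$$\beta=\Omega\Big(\frac{n^2}{\varepsilon D\alpha^2\log^2n}\Big),$$
provided $D\alpha^2\log^4n$ is at most a small constant times $n$. By part (b), a star of $\Theta(n/D)$ paths of length $\Theta(D)$ matches this at polylogarithmic ratios.

**Grids.** In the square grid, take the tree formed by the first column, every $s$-th row, and vertical paths hanging from those rows. Then $h\le n/s+2\sqrt n$. Choosing $s=\Theta(\alpha\log^2n)$ gives $\beta=\tilde\Omega(n^2/\varepsilon)$ for polylogarithmic $\alpha$.

## 6 Minimum $s$–$t$ Cut with Weight-level Privacy

In the worst case, private minimum $s$–$t$ cut has additive error $\tilde\Theta(n)$ for constant $\varepsilon$ [DMN23]. Let $\kappa$ be the largest $k$ for which $G$ has disjoint connected vertex sets $V_s\ni s$, $V_t\ni t$ and $V_1,\dots,V_k$, where each of the last $k$ is adjacent to both $V_s$ and $V_t$.

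**Theorem 5** (formalization of Result 3). There is a polynomial-time $(1,\delta)$-DP algorithm that, with probability at least $1-1/n$, returns an $s$–$t$ cut of weight at most $(1+o(1))\,\mathrm{mincut}(w)+\tilde O(\kappa+1)$. Conversely, for $\delta\le1/100$, every $(1,\delta)$-DP algorithm pays $\Omega(\kappa)$ with constant probability on some input whose minimum cut is zero.

*Proof. Upper bound.* Run Prepare, and then Cut with terminals $s,t$. By Lemmas 3.4 and 3.5 and homogeneity, it suffices to show that every loose pair satisfies
$$\mathrm{mincut}(w+x)\le\mathrm{mincut}(w)+O((\kappa+1)\log n).$$

Delete the positive-$w$ edges of a minimum cut for $w$, contract all other positive-$w$ edges, and keep only the edges in the support of $x$. Each resulting node lies within one group, so any $j$ nodes span $x$-weight at most $j$.

Maintain a partition of the nodes into $A\ni s$, $A'\ni t$ and $Z$. The sets $A$ and $A'$ are connected, and each has at most $\kappa+1$ nodes with outside neighbors. Initially they are single nodes.

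In each step, delete the edges between $A$ and $A'$, at cost at most $2\kappa+2$. Stop if $s$ and $t$ are now disconnected. Otherwise discard all other components, and choose an inclusion-minimal $X\subseteq Z$ separating $A$ from $A'$. Let $H\supseteq A$ and $H'\supseteq A'$ be their components after $X$ is removed. By minimality, every node of $X$ is adjacent to both, so $|X|\le\kappa$.

By symmetry assume $|H\cap Z|\le|Z|/2$. Replace $Z$ by $H\cap Z$, and replace $A'$ by the complement of $H$. This complement is connected, and only its nodes in $X$ have outside neighbors. The process ends after $O(\log n)$ steps, which proves the bound.

*Lower bound.* We embed the instance of [DMN23]. Put weight $n$ on a spanning tree of each of the $\kappa+2$ sets. For each $V_i$, $1\le i\le\kappa$, flip a fair coin and accordingly put weight $1$ on one edge to $V_s$ or one edge to $V_t$. All other weights are zero, so the minimum cut is zero.

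By group privacy at distance $2$, a fixed vertex of $V_i$ is placed on the wrong side with constant probability. So with constant probability, $\Omega(\kappa)$ of these vertices are misplaced. The output then either cuts an edge of weight $n$ or pays $1$ for each of them. ∎

## 7 Conclusion and Discussion

At polylogarithmic approximation ratios, the additive price of weight privacy for hierarchical clustering on $G$ is $\Lambda_\rho(G)/\varepsilon$. This holds up to polylogarithmic factors in both $\rho$ and the error, and up to an $\tilde O(n/\varepsilon)$ term. Raising at most $n-1$ privately chosen edges attains it in polynomial time. On networks of small diameter the price is nearly the largest possible. There, an assumption on the weights, such as the one in [DGU+25], is necessary for substantially smaller error.

**Limitations and open problems.** Our logarithmic exponents are large and unoptimized, and the algorithm has not been implemented. On worst-case graphs its ratio is weaker than the $O(\sqrt{\log n})$ of [EKK+26]. The factor $\alpha$ in the additive term of Theorem 3 makes the comparison loose for polynomially large ratios. We do not know whether that factor or the $\tilde O(n/\varepsilon)$ term can be removed, or whether the same guarantee is possible under pure DP. It also remains open to compete, on every graph, with algorithms that need only be accurate when all weights are at least one.
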